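\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\Risk}{\mathcal R_n}
\newcommand{\TV}{\mathrm{TV}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\diag}{diag}

\title{Phase Transitions for the Latent Norms of\\ Random Geometric Graphs on Euclidean Balls}
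\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the graph on $n$ random points of the $d$-dimensional unit ball in which two points are joined when their inner product exceeds a threshold. We determine the dimensions in which the graph reveals the norms of the points, and those in which it can be told apart from the random geometric graph on the sphere. For uniform points and a fixed edge density $p<1/2$, the first transition is at $d=n^{2/3+o(1)}$ and the second at $d=n^{5/6+o(1)}$. The degree of a node stops being informative about its norm already at $d=n^{1/2}$. Both thresholds are reached in polynomial time, and no procedure can pass them. We locate the two transitions for all beta distributions with parameter $\nu\geq0$, up to and including their Gaussian limit. In particular, the Gaussian and spherical models merge in total variation at $d\asymp n^{3/2}$, and at $d=n^{3/2}p$, up to logarithms, when the mean degree grows polynomially.
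\end{abstract}

\section{Introduction}

In a random geometric graph on the sphere all nodes have the same expected degree. Araya Valdivia \cite{Ara} proposed to place the latent points in the Euclidean ball instead, so that each node has a norm as well as a direction. For the threshold link he estimated the norm of a node from its degree and proved consistency in fixed dimension. He also suggested that degrees should be combined with global information about the graph. This leads to two questions. When does the graph determine the latent norms? And when is the model on the ball really different from the model on the sphere?

Both questions become delicate as the dimension grows, because the norms concentrate. For a uniform point of the $d$-dimensional ball the norm fluctuates by about $1/d$, while a degree in a dense graph on $n$ nodes has relative noise $n^{-1/2}$. The degree is therefore useless once $d\gg\sqrt n$.

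We show that the graph retains the norms well beyond this point, and we find where it loses them. The thresholds are the ones we would obtain by observing each normalized norm with independent Gaussian noise of variance $(d\wedge n)/n^2$. For the uniform ball, the norms can be recovered up to $d=n^{2/3+o(1)}$. The ball can be distinguished from the sphere up to $d=n^{5/6+o(1)}$. Between $n^{5/6}$ and $n$ the latent directions can still be estimated accurately, yet the graph has asymptotically the same law as the spherical one.

Most work on testing for these graphs takes the Erd\H{o}s--R\'enyi model as the null hypothesis. On the sphere the dense threshold is $d\asymp n^3$ \cite{BDER}. The sparse case, studied in \cite{LMSY}, was recently settled for polynomial mean degrees \cite{DMSWX1,DMSWX2}; see also \cite{HMS}. Those lower bounds compare the graph with a product measure. Here both hypotheses are geometric, and in the dense case both are far from the Erd\H{o}s--R\'enyi model at the transition. The closest result is due to Bangachev and Bresler \cite{BB}. They showed that signed wedge counts detect the fluctuations of Gaussian norms up to $d\approx n^{3/2}p$, and they proved low-degree lower bounds for testing against the Erd\H{o}s--R\'enyi model. One consequence of our results is that beyond this dimension no test separates the Gaussian graph from the spherical graph.

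Spectral estimators of the latent Gram matrix are analyzed in \cite{ADC,LS,FZ,MM}, and an impossibility result is proved in \cite{MZ}. The error bounds in these papers are too large to resolve the fluctuations of the norms. In \cite{FZ,MM} these fluctuations are a nuisance, which is removed by centering. To our knowledge, neither of the two transitions on the ball was known.

Our lower bounds absorb a change of one norm into a small change of the corresponding direction, without altering any edge. Our upper bounds subtract from each degree its value as predicted from estimated directions. The main obstacle is that these estimates are dependent. We remove the effect of this dependence by aligning them through a chain of auxiliary subgraphs.

\subsection{Notation}

All limits are taken as $n\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_r$ for $L^r$ norms. The $i$th row of a matrix $V$, viewed as a column vector, is $V_i$. The orthogonal polar factor of a square matrix $M$ is $\pol M$. The symbols $\lesssim$ and $\asymp$ hide constants.

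An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $\xi\prec b$, or $\xi=O_\prec(b)$, if $|\xi|\le b\log^Cn$ w.o.p.\ for some constant $C$. Such bounds are uniform over node indices. For polynomially bounded variables they pass to expectations, up to $O(n^{-D})$.

\section{Threshold graphs on balls and spheres}

For $0\le\nu<\infty$ let $F_\nu$ be the distribution on the unit ball of $\R^d$ with density proportional to $(1-|x|^2)^{\nu-1/2}$, as in \cite{Ara}. The uniform distribution is $F_{1/2}$. We put $F_\infty=N(0,I_d)$, which is the limit of $F_\nu$ after rescaling. Given independent points $X_1,\dots,X_n$ with law $F_\nu$, the graph $G$ has adjacency matrix
\[A_{ij}=\one\{\ip{X_i}{X_j}\ge\tau\}\quad(i\neq j),\qquad A_{ii}=0,\]
where $\tau$ is chosen so that $\E A_{12}=p$. We call the law of $G$ $\Pb_\nu$. The same construction with uniform points on $\Sp^{d-1}$, and the same $n,d,p$, gives the law $\Pb_\Sp$.

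The parameters $d,p,\nu$ may depend on $n$. Throughout the paper we assume that, for some constants $c_0>0$ and $p_0<1/2$,
\begin{equation}\label{eq:standing}
d\ge n^{c_0},\qquad n^{c_0-1}\le p\le p_0 .
\end{equation}
At $p=1/2$ we would have $\tau=0$, and the norms would play no role.

Let $U_i=X_i/|X_i|$ and $s_{ij}=\sqrt d\,\ip{U_i}{U_j}$. The variable $s_{12}$ has density $f(s)\propto(1-s^2/d)_+^{(d-3)/2}$, and we denote its tail function by $\bar F$. Define $t$ and $\kappa$ by
\[\bar F(t)=p,\qquad \kappa=tf(t).\]
Then $1\lesssim t\lesssim\sqrt{\log n}$ and $\kappa\asymp t^2p$. With $B_i=(\tau\sqrt d/t)^{1/2}/|X_i|$ the model reads
\begin{equation}\label{eq:model}
A_{ij}=\one\{s_{ij}\ge tB_iB_j\}.
\end{equation}
The $B_i$ are independent of the $U_i$, and the spherical model is the case $B_i\equiv1$.

\subsection{The degree function}

Let $\zeta_i=|X_i|/\E|X_i|$ be the normalized norm. Let $q_i=\E[A_{ij}\mid X_i]$, for $j\ne i$, be the degree function at $X_i$. The size of the radial fluctuations is
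\[\eps^2=\frac{\nu+1/2}{d(d+2\nu+1)}\qquad\Big(\eps^2=\frac1{2d}\text{ if }\nu=\infty\Big),\]
so that $1/(2d)\le\eps\le d^{-1/2}$.

\begin{lemma}\label{lem:radial}
Under $F_\nu$ we have $\Var\zeta_1\sim\eps^2$, $\|\zeta_1-1\|_4\lesssim\eps$, and
\[\E e^{|\log B_1|/(4\eps)}\lesssim1,\qquad |\E B_1-1|\lesssim t^2\eps^2,\qquad \|q_1-p-\kappa(\zeta_1-1)\|_2\lesssim\kappa t^2\eps^2 .\]
Moreover $B_1-1\prec\eps$ and $q_1-p\prec\kappa\eps$.
\end{lemma}

Given $X_1$, the degree of node $1$ is binomial with parameters $n-1$ and $q_1$. For fixed $p$ the lemma gives
\begin{equation}\label{eq:degree}
\E\Big(\frac{\deg(1)/(n-1)-p}{\kappa}-(\zeta_1-1)\Big)^2\lesssim\frac1n+\eps^4 .
\end{equation}
Thus the degree recovers the fluctuation of the norm when $n\eps^2\to\infty$. When $n\eps^2\to0$ no function of it does, because the binomial laws with parameters $q_1$ and $p$ are at total variation distance $O(\sqrt n\,|q_1-p|)$.

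We say that a statistic $T$ \emph{measures the radial variance} if $T/(\kappa\eps)^2$ tends in probability to $1$ under $\Pb_\nu$ and to $0$ under $\Pb_\Sp$. Degrees provide a first example, which is a version of the signed wedge count of \cite{BB}. Take disjoint sets $S,S',S''$ of $m=\lfloor n/3\rfloor$ nodes and put
\[T_0=m^{-3}\sum_{i\in S}\sum_{j\in S'}\sum_{k\in S''}(A_{ij}-p)(A_{ik}-p).\]

\begin{proposition}\label{prop:wedge}
Let $r_n=n^{-3/2}p^{-1}+n^{-1}d^{-1/2}$. There is a constant $C$ such that $T_0$ measures the radial variance if $\eps^2\ge r_n\log^Cn$. For fixed $p$ it suffices that $\eps^2/r_n\to\infty$.
\end{proposition}

For the uniform ball and fixed $p$, this covers $d\ll n^{2/3}$.

\section{Main results}

We study the two quantities
\[\Risk=\inf_{\hat\zeta}\frac{\E(\hat\zeta(G)-\zeta_1)^2}{\Var\zeta_1},\qquad \TV=\mathrm{TV}(\Pb_\nu,\Pb_\Sp).\]
Both lie in $[0,1]$. If $\Risk\to1$, no estimator of the norm improves on its prior mean. The effective noise level turns out to be
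\[\sigma^2=\frac{d\wedge np}{(np)^2}.\]

\begin{theorem}[Recovery of the norms]\label{thm:norm}
Fix $p\in(0,1/2)$ and $a>0$.
\begin{enumerate}
\item[(i)] If $\eps^2\le\sigma^2/\log^7n$, then $\Risk\to1$.
\item[(ii)] If $\eps^2\ge n^a\sigma^2$, then $\Risk\to0$, and this is achieved in polynomial time.
\end{enumerate}
\end{theorem}

\begin{theorem}[Ball against sphere]\label{thm:test}
Fix $p\in(0,1/2)$ and $a>0$.
\begin{enumerate}
\item[(i)] If $\sqrt n\,\eps^2\le\sigma^2/\log^7n$, then $\TV\to0$.
\item[(ii)] If $\sqrt n\,\eps^2\ge n^a\sigma^2$, then a statistic computable in polynomial time measures the radial variance. In particular $\TV\to1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:fixed}
Fix $p\in(0,1/2)$, $a>0$ and $\nu<\infty$.
\begin{enumerate}
\item[(i)] $\Risk\to0$ if $d\le n^{2/3-a}$, and $\Risk\to1$ if $d\ge n^{2/3}\log^3n$.
\item[(ii)] $\TV\to1$ if $d\le n^{5/6-a}$, and $\TV\to0$ if $d\ge n^{5/6}\log^3n$.
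\item[(iii)] The parameter $\nu$ can be estimated consistently if $d\le n^{5/6-a}$, and it cannot if $d\ge n^{5/6}\log^3n$.
\end{enumerate}
\end{corollary}

\begin{remark}
It is observed in \cite{Ara} that different pairs $(\nu,\tau)$ can give the same edge probability. Part (iii) shows that the whole graph still identifies $\nu$ below the threshold $n^{5/6}$. More generally, let $\nu\asymp d^\alpha$ with $0\le\alpha\le1$. Up to a factor $n^{o(1)}$, the norms are lost at $d=n^{2/(3-\alpha)}$. The two models merge at $d=n^{5/(6-2\alpha)}$ if $\alpha\le1/2$, and at $d=n^{3/(4-2\alpha)}$ if $\alpha\ge1/2$.
\end{remark}

The lower bounds do not need the graph to be dense.

\begin{theorem}[Other densities, and the Gaussian model]\label{thm:sparse}
Assume only \eqref{eq:standing}. Then Theorems~\ref{thm:norm}(i) and~\ref{thm:test}(i) remain true. Moreover, there is a constant $C$ with the following properties.
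\begin{enumerate}
\item[(i)] If $d\ge np$ and $\sqrt n\,\eps^2\ge\sigma^2\log^Cn$, then $\TV\to1$.
\item[(ii)] For $\nu=\infty$, we have $\TV\to1$ if $d\le n^{3/2}p/\log^Cn$, and $\TV\to0$ if $d\ge n^{3/2}p\log^Cn$.
\item[(iii)] For $\nu=\infty$ and fixed $p$, we have $\TV\to1$ if $d/n^{3/2}\to0$, and $\TV\to0$ if $d/n^{3/2}\to\infty$.
\end{enumerate}
\end{theorem}

The next two sections contain the ingredients of these theorems. All proofs are in the appendices.

\section{Hiding a norm in a direction}\label{sec:lower}

Suppose that every direction is revealed up to an error of size $\eta$. This decides all pairs except those with $s_{ij}$ within about $\eta$ of $t$. We choose $\eta$ so that each node lies in fewer than $d$ undecided pairs. A change of $B_i$ then moves fewer than $d$ thresholds, and a translation of $U_i$ compensates all of these moves exactly. The Fisher information of this translation is about $\sigma^{-2}$, which explains Theorem~\ref{thm:norm}(i).

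For testing, all $n$ norms must be changed. We interpolate between the two radial laws. The derivative along the interpolation involves a sum of $n$ scores, one per node. Each score is centered given the other nodes and depends weakly on any one of them. As a result the sum has size $\sqrt n$ times that of a single score.

\begin{proposition}\label{prop:lower}
Let $J=\sigma^{-2}\log^6n$. If $p$ is fixed and $d/n\to\infty$, we may instead take $J=n$. If $\eps^2J\to0$, then $\Risk\to1$. If $\sqrt n\,\eps^2J\to0$, then $\TV\to0$.
\end{proposition}

\section{Correcting the degrees}\label{sec:upper}

By \eqref{eq:degree} and Proposition~\ref{prop:wedge}, a new estimator is needed only in the regime
\begin{equation}\label{eq:regime}
p\text{ fixed},\qquad \eps^2\le\frac{\log n}{n},\qquad d\le n^{1-2\gamma},
\end{equation}
where $\gamma>0$ is a small constant. We assume \eqref{eq:regime} in this section and put
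\[\delta=d/n,\qquad \omega=n^\gamma\delta .\]
Since $\eps\ge1/(2d)$, we have
\begin{equation}\label{eq:scales}
\eps\prec n^{-1/2}\prec\delta,\qquad d^{-1}\prec n^{-1/2},\qquad \omega\le\sqrt\delta\le n^{-\gamma}.
\end{equation}
The statements of this section hold both for $F_\nu$ and for the sphere.

\subsection{The latent directions}

\begin{defn}
Let $U$ be the matrix whose rows are the directions of $m\asymp n$ nodes. A random $m\times d$ matrix $V$ with unit rows is \emph{close} to $U$ if $E=V-U$ satisfies
\[\|E\|\prec1,\qquad \max_i|E_i|\prec\sqrt\delta,\qquad \|E\|_F\prec\sqrt n\,\delta .\]
\end{defn}

\begin{proposition}\label{prop:dir}
From the subgraph induced on a fixed set of $m\asymp n$ nodes, one can compute in polynomial time a matrix $V$ with unit rows that has the following property. There is an orthogonal matrix $Q$, determined by the latent points of these nodes and independent randomness, such that $VQ^T$ is close to $U$. If these points are all multiplied by an orthogonal matrix $O$, the conditional law of $Q$ becomes that of $OQ$.
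\end{proposition}

The mean error $d/n$ is the scale familiar from one-bit sensing with a known design \cite{JLBB}. We reach it from a spectral estimate by prox-linear steps, a method used for phase retrieval in \cite{DR}. The proposition is only a tool here, because the norms must be found with precision $\sqrt d/n$, which is smaller by a factor $\sqrt d$.

\subsection{A chain of alignments}

Let $K=\lceil4/\gamma\rceil$ and $L=2K+1$. Take disjoint blocks $S_0,S_1,\dots,S_L,S_1',\dots,S_L'$ of $m=\lfloor n/(2L+1)\rfloor$ nodes each. Apply Proposition~\ref{prop:dir} to each $S_k$ separately. This gives vectors $V_i$ for $i\in S_k$, and an unobserved matrix $Q_k$. For $1\le k\le L$ apply it also to $S_{k-1}\cup S_k$, call the output $\tilde V$, and put
\[\Gamma_k=\pol\Big(\sum_{i\in S_k}V_i\tilde V_i^T\Big)\,\pol\Big(\sum_{i\in S_{k-1}}\tilde V_iV_i^T\Big).\]
This matrix carries the frame of $S_{k-1}$ to the frame of $S_k$.

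Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Let
\[\psi(u,v)=\chi\big((\sqrt d\,\ip uv-t)/\omega\big).\]
The \emph{corrected degrees} are
\[Y_i=\frac1m\sum_{j\in S_L}\big(A_{ij}-\psi(\Gamma_L\cdots\Gamma_1V_i,\,V_j)\big),\qquad i\in S_0 .\]
Define $Y'$ in the same way from the chain $S_0,S_1',\dots,S_L'$. Let $\Pi$ be the orthogonal projection of $\R^{S_0}$ whose kernel is spanned by $\one$ and the $d$ columns of $(V_i)_{i\in S_0}$. Our estimator and our test statistic are
\begin{equation}\label{eq:stat}
\hat\zeta=\one+\kappa^{-1}\Pi Y,\qquad T=\frac1m\ip{\Pi Y}{\Pi Y'} .
\end{equation}
They do not use $\nu$.

To see the purpose of the chain, put $v_i=Q_kV_i$ for $i\in S_k$, and
\[O_k=Q_k\Gamma_kQ_{k-1}^T=I+\Omega_k .\]
The matrix $\Omega_k$ is the error of the $k$th alignment, and it depends only on $S_{k-1}$ and $S_k$. We have
\[\ip{\Gamma_L\cdots\Gamma_1V_i}{V_j}=\ip{O_L\cdots O_1v_i}{v_j}.\]
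If any one of the $\Omega_k$ were zero, the chain would split into two independent halves. The right side would then be an inner product of two independent and exactly uniform vectors.

For $\theta=(\theta_{K+1},\dots,\theta_{2K})\in[0,1]^K$, let $Y(\theta)$ be obtained from $Y$ by replacing $O_k$ with $I+\theta_k\Omega_k$ for $K<k\le2K$. We call $\theta$ a \emph{cut} if it belongs to $\{0,1\}^K$ and has at least one zero. For a cut with $z$ zeros put $c_\theta=(-1)^{z+1}$, so that $\sum_\theta c_\theta=1$.

\begin{proposition}\label{prop:chain}
With overwhelming probability,
\[\max_{i\in S_0}\Big|Y_i-\sum_{\theta\text{ a cut}}c_\theta Y_i(\theta)\Big|\le n^{-3}.\]
\end{proposition}

So the computable vector $Y$ is essentially an affine combination of boundedly many ideal ones. The use of high-order differences is in the spirit of bias reduction by bootstrap chains \cite{KZ}. Here the differences appear only in the analysis.

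\begin{proposition}\label{prop:cut}
Let $\theta$ be a cut with $\theta_k=0$. Let $\F$ be generated by the latent points and auxiliary randomness of $S_0,\dots,S_{k-1}$, and let $q=(q_i)_{i\in S_0}$. Then
\[\E[\Pi Y(\theta)\mid\F]=\Pi q,\qquad \big\|\Cov(\Pi Y(\theta)\mid\F)\big\|_F\prec\frac{\omega}{\sqrt n}.\]
\end{proposition}

This is the bound that uncorrelated coordinates of variance $\omega/n\asymp n^\gamma\sigma^2$ would satisfy.

\section{Conclusions and future work}

For dense threshold graphs we have located the dimension at which the latent norms are lost, and the dimension at which the ball becomes indistinguishable from the sphere. When $d<n$ our bounds match up to a factor $n^{o(1)}$, and we do not determine the critical window. For $p\to0$ and $d<np$ we prove the lower bounds, but the estimator of Section~\ref{sec:upper} is analyzed only for fixed $p$. We expect $\sigma^2$ to be the correct noise level in that range too. It would also be interesting to know how much the link can be smoothed before the exponents $2/3$ and $5/6$ change.

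\appendix

\section{Useful results}

We use the following standard facts. Let $U$ have $k$ independent rows, uniform on $\Sp^{d-1}$.
\begin{enumerate}
\item[(F1)] With probability at least $1-2e^{-cu^2}$, the $d\wedge k$ singular values of $\sqrt d\,U$ are within $C\sqrt{d\wedge k}+u$ of $\sqrt{d\vee k}$ \cite[Theorems 5.39 and 5.58]{Ver}.
\item[(F2)] For a fixed matrix $M$ we have $|MU_1|\prec\|M\|_F/\sqrt d$. A sum of $k$ independent centered vectors of norm $O(1)$ has norm $O_\prec(\sqrt k)$.
\item[(F3)] Let $x$ be uniform, and let $u,u'$ be unit vectors with $\rho=\ip u{u'}\prec d^{-1/2}$. For $|s|,|s'|\le\log n$, the density of $\sqrt d\,(\ip xu,\ip x{u'})$ at $(s,s')$ is
\[f(s)f(s')\big(1+\rho ss'+O_\prec(1/d)\big).\]
This follows by expanding the exact density $\frac{d-2}{2\pi d\sqrt{1-\rho^2}}\big(1-\frac{s^2+s'^2-2\rho ss'}{d(1-\rho^2)}\big)^{(d-4)/2}$. The remaining values of $(s,s')$ have probability $O(n^{-D})$ for every $D$.
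\item[(F4)] For invertible $M,M'$ we have $\|\pol M-\pol M'\|\le2\|M^{-1}\|\,\|M-M'\|$. The same holds with the Frobenius norm on both differences \cite{Li}.
\end{enumerate}

\subsection{Two variance bounds}

Suppose that, given $\F$, the vectors $Y,Y'$ are independent, with common mean $\mu$ and covariances $\Sigma,\Sigma'$. Then
\begin{equation}\label{eq:quad}
\E\big[(\ip Y{Y'}-|\mu|^2)^2\mid\F\big]\le|\mu|^2(\|\Sigma\|_F+\|\Sigma'\|_F)+\|\Sigma\|_F\|\Sigma'\|_F ,
\end{equation}
because the left side equals $\mu^T(\Sigma+\Sigma')\mu+\tr\Sigma\Sigma'$.

The next lemma is a product-space form of the usual variance bound for Skorokhod integrals.

\begin{lemma}\label{lem:loo}
Let $\xi_1,\dots,\xi_n$ be independent. Let $h_i$ and $h_i^{(j)}$, $j\ne i$, be square integrable functions of them, with zero conditional mean given $(\xi_l)_{l\ne i}$. Suppose that $h_i^{(j)}$ does not depend on $\xi_j$. Then
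\[\E\Big(\sum_ih_i\Big)^2\le\sum_i\E h_i^2+\sum_{i\ne j}\E(h_i-h_i^{(j)})^2 .\]
\end{lemma}
\begin{proof}
For $i\ne j$, the products $h_i^{(j)}h_j$, $h_ih_j^{(i)}$ and $h_i^{(j)}h_j^{(i)}$ have mean zero. Hence $\E h_ih_j=\E(h_i-h_i^{(j)})(h_j-h_j^{(i)})$. Now use $2xy\le x^2+y^2$.
\end{proof}

\subsection{Harmonic analysis and kernel matrices}

Let $P_\ell$ be the Gegenbauer polynomials of $\Sp^{d-1}$, normalized by $P_\ell(1)=1$. By the Funk--Hecke formula \cite{DX}, the kernel $k(\sqrt d\,\ip uv)$ acts on harmonics of degree $\ell$ as multiplication by $\int k(s)P_\ell(s/\sqrt d)f(s)\,ds$.

\begin{lemma}\label{lem:geg}
Uniformly in $\ell\ge2$ and large $d$, we have $|P_\ell(\rho)|\le\rho^2+2/d$ on $[-1,1]$ and $|P_\ell'(0)|\lesssim1/d$. Moreover $|P_\ell''|+|P_\ell'''|\lesssim1$ on $[-\frac12,\frac12]$.
\end{lemma}
\begin{proof}
Laplace's formula gives $P_\ell(\rho)=\E z^\ell$, where $z=\rho+\mathrm i\sqrt{1-\rho^2}\,\xi$ and $\xi$ is a coordinate of a uniform point of $\Sp^{d-2}$. Since $|z|\le1$, we have $|P_\ell|\le\E|z|^2$, which is the first bound. Next, $P_\ell'(0)=\ell\,\E(\mathrm i\xi)^{\ell-1}$. This vanishes for $\ell=2$, and for $\ell\ge3$ its modulus is at most $3\E[\xi^2/(1-|\xi|)]\lesssim1/d$. Finally, for $|\rho|\le\frac12$ the second and third derivatives of $z^\ell$ are bounded by a constant times $\ell^3|z|^{(\ell-3)_+}\lesssim(1-|z|)^{-3}\lesssim(1-\xi^2)^{-3}$, which has bounded mean.
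\end{proof}

The following lemma uses the decoupling method of \cite{KRM}, in the form developed in \cite{FZ}.

\begin{lemma}\label{lem:kernel}
Let $X,X_1,\dots,X_m$ be i.i.d., with $m\le n$. Let $k$ be a kernel with values in the $r\times r$ matrices, $r\le n$. Let $M$ be the block matrix $(k(X_i,X_j)\one_{i\ne j})_{i,j}$, and let $M_x$ be the block row $(k(x,X_j))_j$.
\begin{enumerate}
\item[(i)] If $\|M_X\|\prec\alpha$ and $n\|\E_XM_X^TM_X\|\prec\alpha^2$, then $\|M\|\prec\alpha$.
\item[(ii)] Let $k$ be scalar and symmetric, with $k(X_1,X_2)\prec1$ and $\sup_x\E k(x,X)^2\le v$, where $v\ge1/n$. If its integral operator has norm at most $\beta$, then $\|M\|\prec n\beta+\sqrt{nv}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For at most $n$ i.i.d.\ positive semidefinite operators $T_i$ with $\|T_i\|\le R$, we have $\|\sum T_i\|\prec R+n\|\E T_1\|$. This holds for matrices of polynomial size \cite{Tro}, and for operators of rank one on a Hilbert space \cite{Oli}.

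(i) Let $M'$ be obtained from $M$ by replacing $X_i$ with an independent copy $X_i'$ in the first argument of $k$. By \cite{dPM}, $\Pb(\|M\|>u)\le C\,\Pb(C\|M'\|>u)$. Restoring the diagonal blocks of $M'$ changes its norm by at most $\max_i\|M_{X_i'}\|\prec\alpha$. The resulting matrix has squared norm $\|\sum_iM_{X_i'}^TM_{X_i'}\|$. Condition on $(X_j)$, truncate the summands at norm $\alpha^2\log^Cn$, and apply the bound above.

(ii) Bernstein's inequality, after truncation, gives $\|M_X\|^2\prec nv$. The matrix $\E_XM_X^TM_X$ is the Gram matrix of the functions $k(\cdot,X_j)$. Its norm is that of $\sum_jk(\cdot,X_j)^{\otimes2}$, which is $O_\prec(v+n\beta^2)$. Apply (i).
\end{proof}

For $g\in L^2(\Sp^{d-1})$, let $g^{\ge2}$ be its projection on the harmonics of degree at least $2$.

\begin{lemma}\label{lem:diff}
Assume \eqref{eq:regime} and let $V$ be close to $U$. Put $g_i=\psi(U_i,\cdot)-\psi(V_i,\cdot)$, and let $\mathcal K$ be the Gram matrix of these functions. Then
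\[\|\mathcal K\|_F\prec\sqrt n\,\delta,\qquad\Big\|\sum_ig_i^{\ge2}\Big\|_2^2\prec n\delta .\]
\end{lemma}
\begin{proof}
Let $u$ move at unit speed along a great circle, and let $x$ be uniform. Given $\ip ux$, the mean of $\sqrt d\,|\ip{\dot u}x|$ is $O(1)$. Hence the derivative of $\psi(u,x)$ has $L^1$ norm $O(\|f\|_\infty\int\chi')=O(1)$. With $E=V-U$ it follows that
\[\|g_i^{\ge2}\|_2^2\le\mathcal K_{ii}\le\|g_i\|_1\lesssim|E_i|.\]
So the diagonal terms satisfy both claims.

We have $\E\psi(u,x)\psi(u',x)=\sum_\ell b_\ell P_\ell(\ip u{u'})$, with $b_\ell\ge0$ and $\sum b_\ell\le1$. Put $\Theta=\sum_{\ell\ge2}b_\ell P_\ell$. For $a,b\in[0,1]$ let $U^a=U+aE$ and $\rho_{ij}=\ip{U_i^a}{U_j^b}$. By (F1), (F2) and \eqref{eq:scales}, $\|U^a\|\prec\delta^{-1/2}$ and $\rho_{ij}\prec\sqrt\delta$ for $i\ne j$. For such pairs,
\[\ip{g_i^{\ge2}}{g_j^{\ge2}}=\int_0^1\!\!\int_0^1\Big[\Theta'(\rho_{ij})\ip{E_i}{E_j}+\Theta''(\rho_{ij})\ip{E_i}{U_j^b}\ip{U_i^a}{E_j}\Big]\,da\,db ,\]
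and $\mathcal K_{ij}$ has the additional term $b_1\ip{E_i}{E_j}$. By Lemma~\ref{lem:geg}, $\Theta''=O(1)$ and $\Theta'(\rho)=\Theta''(0)\rho+O(\rho^2+1/d)$ in this range. The off-diagonal part of $\mathcal K$ therefore has Frobenius norm at most a constant times
\[\|EE^T\|_F+\max_i|E_i|\,\max_a\|U^aE^T\|_F\prec\|E\|_F .\]
For the second claim, each of the sums
\[\sum_{i\ne j}\rho_{ij}\ip{E_i}{E_j},\qquad\sum_{i,j}(\rho_{ij}^2+1/d)|E_i||E_j|,\qquad\sum_{i,j}|\ip{E_i}{U_j^b}\ip{U_i^a}{E_j}|\]
is $O_\prec(\|E\|_F^2/\delta)=O_\prec(n\delta)$. For the middle one, use that the row and column sums of $(\rho_{ij}^2)$ are at most $\max_a\|U^a\|^2$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:radial}]
Let $a=d/2$ and $b=\nu+1/2$. The variable $|X_1|^2$ has law $\mathrm{Beta}(a,b)$, or is a multiple of a $\mathrm{Gamma}(a)$ variable if $\nu=\infty$. So the second derivative of $u\mapsto\log\E|X_1|^{-2u}$ is $\Psi(a-u)-\Psi(a+b-u)$, where $\Psi$ is the trigamma function and $\Psi(\infty)=0$. Since $-\Psi'(x)\sim x^{-2}$, this is $(4+o(1))\eps^2$ at $u=0$ and $O(\eps^2)$ for $|u|\le a/2$. This range contains $\pm1/(8\eps)$. Hence $\xi_i=\E\log|X_i|-\log|X_i|$ satisfies
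\[\Var\xi_i\sim\eps^2,\qquad\E e^{|\xi_i|/(4\eps)}\lesssim1,\qquad\|\zeta_i-1+\xi_i\|_4\lesssim\eps^2 .\]

Let $\Phi(x)=\bar F(te^x)$. Then $\Phi(0)=p$ and $\Phi'(0)=-\kappa$. The formula for $f$ gives $|\Phi''(x)|\lesssim t^2\kappa e^{Ct^2|x|}$ for all $x$. Write $\log B_i=\mu+\xi_i$, where $\mu$ is determined by $\E\Phi(2\mu+\xi_1+\xi_2)=p$. The left side of this equation is decreasing in $\mu$. Since $t^2\eps\to0$, it equals $p-2\kappa\mu+O(t^2\kappa\eps^2)$ for $|\mu|\le\eps$. Thus $|\mu|\lesssim t^2\eps^2$, which gives the claims on $B_1$. The claims on $q_1=\E[\Phi(2\mu+\xi_1+\xi_2)\mid\xi_1]$ follow from the same Taylor expansion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wedge}]
We have $T_0=\ip Y{Y'}/m$, where $Y_i$ and $Y_i'$ are the averages of $A_{ij}-p$ over $j\in S'$ and $j\in S''$. Given the points of $S$, these vectors are independent, with mean $\mu=(q_i-p)_{i\in S}$ and covariance
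\[\Sigma_{ii'}=m^{-1}\Cov(A_{ij},A_{i'j}\mid X_i,X_{i'}).\]
On the sphere $\mu=0$. Under $F_\nu$, Lemma~\ref{lem:radial} gives $|\mu|^2/(m\kappa^2\eps^2)\to1$ in probability. By \eqref{eq:quad} it suffices to show that $\|\Sigma\|_F=o_\Pb(n\kappa^2\eps^2)$.

The diagonal entries are $O_\prec(p/n)$. For $i\ne i'$ condition also on $B_j$. The conditional covariance is $O_\prec(p^2/\sqrt d)$ by (F3), up to $O(n^{-D})$. The covariance of the conditional means is $O_\prec(p^2\eps^2)$, up to the same error. Hence $\|\Sigma\|_F\prec p/\sqrt n+p^2/\sqrt d=np^2r_n$.

For fixed $p$, the harmonic expansion and Lemma~\ref{lem:geg} bound the conditional covariance by $|\ip{U_i}{U_{i'}}|+2/d$. Since $\Phi'$ is bounded, the covariance of the means is $O(\eps^2)$. So in this case $\E\|\Sigma\|_F^2\lesssim1/n+1/d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Both hypotheses imply $\eps^2J\to0$. Let $\pi$ be the law of $B_1$ under $F_\nu$. For $u\in[0,1]$, let $\E_u$ refer to the model \eqref{eq:model} in which the $B_i$ are i.i.d.\ with law $u\pi+(1-u)\delta_1$. All estimates below are uniform in $u$.

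\emph{Step 1: the undecided pairs.} Write $U_i=\sqrt{1-\eta^2}\,Z_i+\eta W_i$. Here $Z_i$ is uniform on the sphere and, given $Z_i$, the vector $W_i$ is uniform on the unit sphere of $Z_i^\perp$.

In the case $J=n$ take $\eta=1$ and $k_0=n$, let $H$ be the complete graph, and put $\tilde G=G$. In the general case take
\[\eta=\frac{1\wedge(d/np)}{\log^3n},\qquad k_0=\eta np\log^2n=\frac{d\wedge np}{\log n}.\]
Put $\tilde s_{ij}=(1-\eta^2)\sqrt d\,\ip{Z_i}{Z_j}$, and let $H$ consist of the pairs with $|\tilde s_{ij}-t|\le\eta\log n$. Let $\tilde G$ agree with $G$ on $H$, and use the rule $\tilde s_{ij}\ge t$ elsewhere. In both cases
\[k_0=o(d),\qquad t^2k_0/\eta^2\lesssim J .\]

In the general case a pair belongs to $H$ with probability $O(\eta tp\log n)$, so w.o.p.\ all degrees in $H$ are at most $k_0$. Also, w.o.p.\ $|s_{ij}-\tilde s_{ij}|\le\frac12\eta\log n$ for all pairs. Finally $t\eps\lesssim\eta/\sqrt{k_0}$, so w.o.p.\ $t|B_iB_j-1|\le\eta$. Hence $\tilde G=G$ w.o.p.

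Let $N(i)$ be the neighbourhood of $i$ in $H$, and let $\bar U_j$ be the projection of $U_j$ on $Z_i^\perp$. Let $\mathcal E_i$ be the event that $|N(i)|\le k_0$, that $B_j\le2$ for all $j\in N(i)$, and that the Gram matrix of $(\bar U_j)_{j\in N(i)}$ is at least $I/4$. Given $Z_i$ and $N(i)$, the directions of the $\bar U_j$ are independent and uniform in $Z_i^\perp$. Their lengths are $1-o(1)$ w.o.p. So $\mathcal E_i$ holds w.o.p., by (F1).

Given $Z=(Z_i)_i$, the variables $\xi_i=(W_i,B_i)$ are independent. The event $\mathcal E_i$ depends only on $Z$ and $\xi_{-i}=(\xi_j)_{j\ne i}$.

\emph{Step 2: changing one norm.} Condition on $Z$ and $\xi_{-i}$, and assume $\mathcal E_i$. Let $k=|N(i)|$. Let $y$ be the projection of $W_i$ on the span of $(\bar U_j)_{j\in N(i)}$. It has density
\[g(y)\propto(1-|y|^2)_+^\alpha,\qquad\alpha=(d-k-3)/2 .\]
Let $a$ be the vector of this span such that $\sqrt d\,\eta\,\ip a{\bar U_j}=tB_j$ for all $j\in N(i)$. Then $d|a|^2\le16t^2k_0/\eta^2\lesssim J$. For $j\in N(i)$,
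\[s_{ij}-tB_iB_j=\sqrt{d(1-\eta^2)}\,\ip{Z_i}{U_j}+\sqrt d\,\eta\,\ip{y-B_ia}{\bar U_j}.\]
So $\tilde G$ depends on $\xi_i$ only through $y-B_ia$.

Fix a function $\phi$ of the graph with values in $[0,1]$. Let $\phi_i(b)$ be the conditional mean of $\phi(\tilde G)$ when $B_i$ is set equal to $b$. Changing variables and differentiating $g$, we get for $r\le4$
\begin{equation}\label{eq:score}
\phi_i^{(r)}(b)=\E[\phi(\tilde G)\ell_r\mid Z,\xi_{-i},B_i=b],\qquad \ell_r=\frac{\partial_a^rg(y)}{g(y)} .
\end{equation}
Put $x_1=d\ip a{W_i}$, $x_2=d|a|^2$ and $w=(1-|y|^2)^{-1}$. For small $z$,
\[g(y+za)/g(y)=\big(1-w(2zx_1+z^2x_2)/d\big)^\alpha .\]
Hence $\ell_r$ is a combination of the monomials $x_1^{r-2l}x_2^l$, and its coefficients are fixed polynomials in $\alpha/d$, $1/d$ and $w$. The variables $x_1/\sqrt J$, $x_2/J$ and $w$ have bounded conditional moments of every fixed order. Therefore, conditionally,
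\begin{equation}\label{eq:ell}
\|\ell_r\|_2\lesssim J^{r/2},\qquad\sup_b|\phi_i^{(r)}(b)|\lesssim J^{r/2}.
\end{equation}

\emph{Step 3: the risk.} Let $\mathcal Q$ be the law of $\tilde G$ when $B_1$ is replaced by $1$. By \eqref{eq:ell} with $r=1$, the law of $(B_1,G)$ is within $O(\eps\sqrt J)+o(1)=o(1)$ of $\pi\otimes\mathcal Q$ in total variation. The variable $\bar\zeta=(\zeta_1-1)/\eps$ is a centered function of $B_1$, bounded in $L^4$. With $M=\E[\bar\zeta\mid G]$ we obtain $\E|M|=\E[\bar\zeta\,\mathrm{sign}\,M]\to0$. Since $M$ is also bounded in $L^4$, we have $\E M^2\to0$. This means that $\Risk\to1$.

\emph{Step 4: interpolation.} Put
\[c_r=\frac1{r!}\int(b-B_i)^r(\pi-\delta_1)(db),\qquad h_i=\one_{\mathcal E_i}\sum_{r=1}^3c_r\ell_r .\]
By Lemma~\ref{lem:radial}, $|c_1|\lesssim t^2\eps^2$ and $\|c_r\|_2\lesssim\eps^r$ for $r=2,3$. Since $t^2\lesssim\sqrt J$ and $\eps^2J\to0$, we have $\|c_r\|_2J^{r/2}\lesssim\eps^2J$ for $r\le3$. In particular $\E_uh_i^2\lesssim\eps^4J^2$.

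The derivative of $\E_u\phi(\tilde G)$ in $u$ is $\sum_i\E_u\int\phi_i\,d(\pi-\delta_1)$. Expand $\phi_i$ to third order at $B_i$, using \eqref{eq:score} and \eqref{eq:ell}. This gives
\begin{equation}\label{eq:interp}
\frac{d}{du}\E_u\phi(\tilde G)=\E_u\Big[\phi(\tilde G)\sum_ih_i\Big]+O(n\eps^4J^2)+o(1).
\end{equation}

\emph{Step 5: the sum of the scores.} For $j\notin N(i)$ let $h_i^{(j)}=h_i$. For $j\in N(i)$ define $h_i^{(j)}$ like $h_i$, but with $N(i)\setminus\{j\}$ in place of $N(i)$, also in the definition of $\mathcal E_i$. The new event contains $\mathcal E_i$, and $h_i^{(j)}$ does not depend on $\xi_j$. Since $\int\partial_a^rg=0$ for $r\geq1$, Lemma~\ref{lem:loo} applies given $Z$.

Work on $\mathcal E_i$ and let $j\in N(i)$. Let $e_j$ be a unit vector of the span that is orthogonal to all $\bar U_l$ with $l\in N(i)\setminus\{j\}$. Removing $j$ replaces $a$ by $a-\ip a{e_j}e_j$. It decreases $|y|^2$ by $\ip{W_i}{e_j}^2$ and increases $\alpha$ by $1/2$. Put $\beta_j=\sqrt{d/J}\,|\ip a{e_j}|$, which is $O(1)$. In every fixed conditional $L^r$ norm, $x_1/\sqrt J$ and $x_2/J$ change by $O(\beta_j)$, while $w$ and $\alpha/d$ change by $O(1/d)$. So $\ell_r$ changes by $O(J^{r/2}(\beta_j+1/d))$ in $L^2$.

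The $e_j$ are the normalized vectors of the basis dual to $(\bar U_j)$. The dual vectors have length at least $1$, and their Gram matrix is at most $4I$. Hence $\sum_j\ip a{e_j}^2\le4|a|^2$, that is, $\sum_j\beta_j^2\lesssim1$. The complement of $\mathcal E_i$ contributes negligibly, because \eqref{eq:ell} also holds for the reduced neighbourhood. We conclude that
\[\sum_{j\ne i}\E_u(h_i-h_i^{(j)})^2\lesssim\eps^4J^2,\qquad\text{and so}\qquad\E_u\Big(\sum_ih_i\Big)^2\lesssim n\eps^4J^2 .\]
Integrating \eqref{eq:interp} over $u$ and taking the supremum over $\phi$, we get
\[\TV\lesssim\sqrt n\,\eps^2J+n\eps^4J^2+o(1).\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dir}]
\emph{Step 1: a spectral estimate.} Let $a_1=\int_t^\infty sf(s)\,ds\asymp1$, and consider the kernel $A_{ij}-p-a_1s_{ij}$. Its integral operator commutes with rotations. On harmonics of degree $\ell$ it acts on the radial variable through a kernel in $(B_i,B_j)$. That kernel is $O(|B_iB_j-1|)$ for $\ell\le1$, and $O(1/d)$ for $\ell\ge2$ by Lemma~\ref{lem:geg}. So the operator has norm $O(\eps+1/d)$. Lemma~\ref{lem:kernel}(ii) and \eqref{eq:scales} give
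\[\|\hat M-UU^T\|\prec\delta^{-1/2},\qquad\text{where }\hat M_{ij}=\frac{A_{ij}-p}{a_1\sqrt d}\,\one_{i\ne j}.\]
By (F1), the nonzero eigenvalues of $UU^T$ are $\frac md(1+O_\prec(\sqrt\delta))$. Let $\bar V$ be $\sqrt{m/d}$ times the matrix of the top $d$ orthonormal eigenvectors of $\hat M$. By the Davis--Kahan theorem, $\|\bar V-U\bar Q\|\prec1$ for some orthogonal $\bar Q$.

The matrix $\frac dm\hat M\bar V$ is within $O_\prec(1)$ of $\bar V$ in operator norm. The rows of $\hat M$ have norm $O(\delta^{-1/2})$. So the $i$th row of $\frac dm\hat M\bar V$ is within $O_\prec(\sqrt\delta)$ of
\[\bar Q^T\frac{\sqrt d}{a_1m}\sum_{j\ne i}(A_{ij}-p)U_j=\bar Q^TU_i+O_\prec(\sqrt\delta).\]
The last equality follows from (F2) given $X_i$, since the conditional mean of the normalized sum is $(1+O_\prec(\eps+1/n))U_i$.

Let $V^0$ be $\frac dm\hat M\bar V$ with its rows normalized; a zero row is replaced by a fixed unit vector. Let $Q$ maximize $\tr(Q^TU^TV^0)$ over the orthogonal matrices, chosen uniformly if there are several maximizers. Then $Q$ has the stated equivariance, and $Q^TU^TV^0$ is symmetric. By (F4), $\|Q-\bar Q\|\prec\sqrt\delta$. Hence
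\[\|V^0-UQ\|\prec1,\qquad\max_i|V^0_i-Q^TU_i|\prec\sqrt\delta .\]
The properties of $U$ used below are invariant under rotations, so from now on we write $U$ for $UQ$.

\emph{Step 2: the algorithm.} Let $\Lambda=\log^{C_1}n$. Let $\cC$ be the convex set of $m\times d$ matrices $V$ such that
\[\|V-V^0\|\le\Lambda,\qquad (V^0)^TV\text{ is symmetric},\qquad|V_i|\le1,\qquad\ip{V_i}{V_i^0}\ge1-\Lambda\delta\quad\text{for all }i.\]
It contains $V^0$, and we fix $C_1$ so that it contains $U$ w.o.p. Let $h=\lambda\delta$ with $\lambda=\log^{C_2}n$, where $C_2$ is a large constant chosen at the end. Until then, the powers of $\log n$ hidden in $\prec$ do not depend on $C_2$. Note that $nh=\lambda d$.

With $y_{ij}=2A_{ij}-1$, define
\[\cL(M)=\Big(\sum_{i\ne j}\big(-y_{ij}(\sqrt d\,M_{ij}-t)-h\big)_+^2\Big)^{1/2}.\]
This function is convex and $\sqrt d$-Lipschitz for $\|\cdot\|_F$. By \eqref{eq:scales}, w.o.p.\ $t|B_iB_j-1|<h$ for all pairs, and then $\cL(UU^T)=0$. For $0\le k<\lceil\log n\rceil$, let $V^{k+1}$ minimize
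\[\cL_k(V)=\cL\big(VV^T-(V-V^k)(V-V^k)^T\big)\]
over $\cC$, up to an additive error $1$. The argument of $\cL$ is affine in $V$, so this is a convex program, solvable in polynomial time. The output is the last iterate with its rows normalized.

For $V\in\cC$ let $E=V-U$, and write $E_i=F_i+r_iU_i$ with $F_i\perp U_i$. Since $U\in\cC$ and $2r_i=|V_i|^2-1-|E_i|^2$,
\begin{equation}\label{eq:inC}
\|E\|\le2\Lambda,\qquad|E_i|^2\le8\Lambda\delta,\qquad|r_i|\le5\Lambda\delta .
\end{equation}
We will show that, simultaneously for all $V\in\cC$,
\begin{equation}\label{eq:sharp}
\|E\|_F\prec\lambda^{-1/2}\|E\|_F+h\sqrt n+\frac{\cL(VV^T)}{\sqrt{\lambda d}} .
\end{equation}
We may assume that $\|E\|_F\le2\|F\|_F$, since otherwise $\|E\|_F\lesssim|r|\prec\sqrt n\,\delta$.

\emph{Step 3: the pairs near the threshold control $F$.} Let $I^+=[t+h,t+2h]$. Let $I^-\subset[t-2h,t-h]$ be an interval with the same probability under $f$, and put $I=I^+\cup I^-$. Let $H$ be the set of ordered pairs $i\ne j$ with $s_{ij}\in I$, and let $\bar h=\int_If\asymp h$. Put
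\[Z_{ij}=\sqrt d\,\ip{F_i}{U_j},\qquad D_{ij}=Z_{ij}+Z_{ji}.\]
We claim that w.o.p., for all $V$ under consideration,
\begin{equation}\label{eq:rip}
\sum_HD_{ij}^2\gtrsim\lambda d\,\|F\|_F^2 .
\end{equation}
Let $k=\one_I-\bar h$. Since $Z_{ii}=0$,
\[\frac12\sum_HD_{ij}^2=\sum_HZ_{ij}^2+\bar hd\,\tr\big((U^TF)^2\big)+\sum_{i\ne j}k(s_{ij})Z_{ij}Z_{ji}.\]

Write $\mathsf P_u$ for the projection on $u^\perp$. W.o.p.\ each node has $\asymp\lambda d$ neighbours in $H$. Given $U_i$ and $(s_{ij})_j$, the directions of the vectors $\mathsf P_{U_i}U_j$ are independent and uniform. So by (F1) the first term is at least $c\lambda d\|F\|_F^2$.

For the second term, note that $U^T\diag(r)U$ and $(V^0)^TE$ are symmetric. So $U^TF$ has the same antisymmetric part as $(U-V^0)^TE$. The second term is therefore at least $-\bar hd\Lambda^2\|E\|_F^2$, which is negligible.

The third term is $d\sum_{i\ne j}F_i^TM_{ij}F_j$, where $M_{ij}=k(s_{ij})(\mathsf P_{U_i}U_j)(\mathsf P_{U_j}U_i)^T$. To prove \eqref{eq:rip} for large $C_2$ it suffices to show that $\|M\|\prec\sqrt\lambda$. We use Lemma~\ref{lem:kernel}(i). Let $x$ be a new uniform point, and put $s_j=\sqrt d\,\ip x{U_j}$. By (F1), w.o.p.
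\[\|M_x\|^2\le\Big\|\sum_jk(s_j)^2\,\mathsf P_xU_jU_j^T\mathsf P_x\Big\|\lesssim\lambda+\bar h^2/\delta\lesssim\lambda .\]
It remains to show that $\E_x|M_xF|^2\lesssim(h/d)\|F\|_F^2$ for every $F$ with $F_j\perp U_j$. With $\rho_{jl}=\ip{U_j}{U_l}$,
\[\E_x|M_xF|^2=\sum_{j,l}\E_x\big[k(s_j)k(s_l)\ip x{F_j}\ip x{F_l}(\rho_{jl}-s_js_l/d)\big].\]
The terms with $j=l$ are $O(h|F_j|^2/d)$. For $j\ne l$, decompose $x$ along the span of $U_j,U_l$ and its orthogonal complement. The projection of $F_j$ on this span has length $O(|\ip{F_j}{U_l}|)$. Hence, for $|s_j|,|s_l|\le\log n$,
\[\E_x[\ip x{F_j}\ip x{F_l}\mid s_j,s_l]=\frac{1+O_\prec(1/d)}d\ip{F_j}{F_l}+O_\prec\Big(\frac{|\ip{F_j}{U_l}\ip{F_l}{U_j}|}d\Big).\]
Now apply (F3) with $\rho=\rho_{jl}$. We have
\[(\rho-ss'/d)\big(1+\rho ss'+O_\prec(1/d)\big)=\rho+(\rho^2-1/d)ss'+O_\prec(d^{-3/2}).\]
Moreover $\int kf=0$, $\int|k|f\lesssim h$, and $k_1=\int sk(s)f(s)\,ds=O(h)$. So the term $(j,l)$ equals
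\[\frac{k_1^2}d\Big(\rho_{jl}^2-\frac1d\Big)\ip{F_j}{F_l}+O_\prec\Big(\frac{h^2}{d^{5/2}}|F_j||F_l|+\frac{h^2}{d^{3/2}}|\ip{F_j}{U_l}\ip{F_l}{U_j}|\Big).\]
By Lemma~\ref{lem:kernel}(ii) for the kernel $s^2-1$, the matrix $((\rho_{jl}^2-1/d)\one_{j\ne l})$ has norm $O_\prec(\sqrt n/d)=O_\prec(1)$. The terms with $j\ne l$ therefore sum to
\[O_\prec\big(h^2/d+h^2nd^{-5/2}\big)\|F\|_F^2=o(h/d)\|F\|_F^2 .\]
This proves \eqref{eq:rip}.

\emph{Step 4: proof of \eqref{eq:sharp}.} On $H$ we have $y_{ij}=\mathrm{sign}(s_{ij}-t)$ and $|s_{ij}-t|\le2h$. Also
\[\sqrt d\,\ip{V_i}{V_j}=s_{ij}+D_{ij}+s_{ij}(r_i+r_j)+\sqrt d\,\ip{E_i}{E_j}.\]
By \eqref{eq:inC} it follows that $y_{ij}D_{ij}\ge-4h-\Xi_{ij}$ on $H$, where $\Xi_{ij}\ge0$ and $\|\Xi\|_F\le\cL(VV^T)+2\Lambda\sqrt d\,\|E\|_F$. Consequently
\begin{equation}\label{eq:abs}
|D_{ij}|\le y_{ij}D_{ij}+8h+2\Xi_{ij}\qquad\text{on }H.
\end{equation}

Let $N=(y_{ij}\one_{(i,j)\in H})$. This is the matrix of the kernel $\one_{I^+}-\one_{I^-}$. The eigenvalues of this kernel are $0$ in degree $0$, $O(h^2/\sqrt d)$ in degree $1$, and $O(h/d)$ in higher degrees. So $\|N\|\prec\sqrt{\lambda d}$ by Lemma~\ref{lem:kernel}(ii). By (F2), also $|\mathsf P_{U_i}\sum_jN_{ij}U_j|\prec\sqrt{\lambda d}$. Hence
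\[\sum_H|F_i|y_{ij}D_{ij}=\sqrt d\sum_i|F_i|\Big\langle F_i,\sum_jN_{ij}U_j\Big\rangle+\sqrt d\sum_{i,j}N_{ij}\big\langle|F_i|U_i,F_j\big\rangle\prec\sqrt\lambda\,d\,\|F\|_F^2 .\]
Together with \eqref{eq:abs} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:l1}
\sum_H|F_i||D_{ij}|\prec\sqrt\lambda\,d\,\|F\|_F^2+\lambda d\,h\sqrt n\,\|F\|_F+\sqrt{\lambda d}\,\|F\|_F\|\Xi\|_F .
\end{equation}

By (F1) and a union bound, w.o.p.\ every set $\mathcal J$ of rows satisfies $d\|U_{\mathcal J}\|^2\lesssim d+|\mathcal J|\log n$. For $F_i\neq0$, apply this to $\mathcal J=\{j:|Z_{ij}|>|F_i|\log n\}$. It gives first $|\mathcal J|\log n\le d$, and then $\sum_{j\in\mathcal J}Z_{ij}^2\lesssim d|F_i|^2$. Therefore
\[\sum_HD_{ij}^2=2\sum_HZ_{ij}D_{ij}\le2\log n\sum_H|F_i||D_{ij}|+C\sqrt d\,\|F\|_F\Big(\sum_HD_{ij}^2\Big)^{1/2}.\]
By \eqref{eq:rip} the last term can be absorbed in the left side. Combining \eqref{eq:rip} with \eqref{eq:l1} now gives \eqref{eq:sharp}.

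\emph{Step 5: convergence.} Let $e_k=\|V^k-U\|_F$. Any two elements of $\cC$ differ by at most $2\Lambda$ in operator norm. So the Lipschitz property of $\cL$ gives $\cL_k(U)\le2\Lambda\sqrt d\,e_k$, and then
\[\cL\big(V^{k+1}(V^{k+1})^T\big)\le1+4\Lambda\sqrt d\,(e_k+e_{k+1}).\]
Insert this in \eqref{eq:sharp} and fix $C_2$ large enough. We obtain $e_{k+1}\le e_k/3+O_\prec(\sqrt n\,\delta)$. Since $e_0\le2\sqrt n$, the last iterate has error $O_\prec(\sqrt n\,\delta)$. The other two bounds in the definition of closeness are in \eqref{eq:inC}. Normalization multiplies each row by $1+O(\Lambda\delta)$, which preserves all three bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
The matrix $O_k$ is a product of two polar factors. Each is the polar factor of a matrix $v^Tv'$, where $v$ and $v'$ are both close to the matrix $U$ of one block. We have $\|v^Tv'-U^TU\|\prec\delta^{-1/2}$, $\|v^Tv'-U^TU\|_F\prec\sqrt d$ and $\|(U^TU)^{-1}\|\prec\delta$. So (F4) gives
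\begin{equation}\label{eq:Omega}
\|\Omega_k\|\prec\sqrt\delta,\qquad\|\Omega_k\|_F\prec\sqrt d\,\delta .
\end{equation}

Fix $i\in S_0$ and $j\in S_L$, and let $z=O_K\cdots O_1v_i$. We first show that
\begin{equation}\label{eq:deloc}
\sqrt d\,\ip zb\prec|b|\qquad\text{for every vector $b$ determined by }S_K,\dots,S_L .
\end{equation}
Expand the product $(O_K-I)\cdots(O_1-I)v_i$. This writes $z$ as $\Omega_K\cdots\Omega_1v_i$ plus a signed sum of $2^K-1$ vectors, in each of which some factor $O_k$ is omitted. In such a vector, the part to the right of the omitted factor is determined by $S_0,\dots,S_{k-1}$, and it is uniform on the sphere by equivariance. The part to the left is an orthogonal matrix determined by $S_k,\dots,S_K$. So the vector is uniform given $S_k,\dots,S_L$, and (F2) applies. The remaining term has norm $O_\prec(\delta^{K/2})=O_\prec(n^{-4})$. This proves \eqref{eq:deloc}.

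Now consider the multiaffine function
\[\hat s(\theta)=\sqrt d\,\big\langle O_L(I+\theta_{2K}\Omega_{2K})\cdots(I+\theta_{K+1}\Omega_{K+1})z,\,v_j\big\rangle .\]
Let $\mathcal I$ be a nonempty set of its variables, with largest index $k$. Then $\partial_{\mathcal I}\hat s(\theta)=\sqrt d\,\ip zb$, where $b$ is determined by $S_K,\dots,S_L$ and
\[|b|\prec\delta^{(|\mathcal I|-1)/2}|\Omega_k^Tw|,\qquad w=(I+\theta_{k+1}\Omega_{k+1})^T\cdots(I+\theta_{2K}\Omega_{2K})^TO_L^Tv_j .\]
We have $|w-U_j|\prec\sqrt\delta$. Since $k<L$, the vector $U_j$ is independent of $\Omega_k$. By (F2) and \eqref{eq:Omega},
\[|\Omega_k^Tw|\le|\Omega_k^TU_j|+\|\Omega_k\|\,|w-U_j|\prec\delta .\]
Apply \eqref{eq:deloc} at the corners of the cube, where a multiaffine function attains its extrema. With \eqref{eq:scales} this gives
\[\sup_\theta|\partial_{\mathcal I}\hat s(\theta)|/\omega\prec n^{-\gamma}\delta^{(|\mathcal I|-1)/2}\le n^{-\gamma|\mathcal I|}.\]
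By the chain rule, the mixed derivative of $\chi((\hat s(\theta)-t)/\omega)$ in all $K$ variables is $O_\prec(n^{-\gamma K})=O_\prec(n^{-4})$. Its integral over $[0,1]^K$ is the alternating sum of the values of this function at the corners. Averaging over $j$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Let $O$ be the product of the factors to the right of position $k$, and $O'$ the product of those to its left. Put $w_i=Ov_i$ for $i\in S_0$, and $w_j=(O')^Tv_j$ for $j\in S_L$. Then
\[Y_i(\theta)=\frac1m\sum_{j\in S_L}\big(A_{ij}-\psi(w_i,w_j)\big).\]
The vectors $(w_i)_{i\in S_0}$ and the projection $\Pi$ are $\F$-measurable. The family $(X_j,w_j)_{j\in S_L}$ is independent of $\F$, and its law is invariant under rotations. By \eqref{eq:Omega}, on each of the two blocks the matrix $w$ is close to $U$.

Each $w_j$ is uniform, so $\E[Y_i(\theta)\mid\F]=q_i-\bar\psi$ for a constant $\bar\psi$. This gives the mean. For the covariance, write $Y(\theta)=Y^1+Y^2+Y^3$, where $Y_i^1$, $Y_i^2$ and $Y_i^3$ are the averages over $j\in S_L$ of
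\[A_{ij}-\psi(U_i,U_j),\qquad\psi(U_i,U_j)-\psi(w_i,U_j),\qquad\psi(w_i,U_j)-\psi(w_i,w_j).\]
Let $\Sigma^r=\Cov(\Pi Y^r\mid\F)$. The covariance of $\Pi Y(\theta)$ is at most $3(\Sigma^1+\Sigma^2+\Sigma^3)$ in the semidefinite order. It therefore suffices to bound each $\|\Sigma^r\|_F$.

\emph{The term $Y^1$.} This is an average of $m$ conditionally i.i.d.\ vectors. Consider one of them, and condition also on $B_j$. Up to negligible events, all the $B$'s are $1+O_\prec(\eps)$. The $i$th coordinate is then a bounded function of $s_{ij}$, supported within $2\omega$ of $t$. So the variances are $O(\omega)$, and by (F3) the covariances are $O_\prec(\omega^2/\sqrt d)$. This covariance matrix has Frobenius norm
\[O_\prec(\sqrt n\,\omega+n\omega^2/\sqrt d)=O_\prec(\sqrt n\,\omega).\]
With $\Phi(x)=\bar F(te^x)$, the conditional mean of the $i$th coordinate is
\[\Phi(\log B_i+\log B_j)-\bar\psi=\Phi(\log B_i)+\Phi(\log B_j)-p-\bar\psi+O_\prec(\eps^2).\]
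The term $\Phi(\log B_i)$ is $\F$-measurable, and $\Pi$ removes the terms that do not depend on $i$. So the fluctuation of the conditional mean adds a matrix of trace $O_\prec(n\eps^4)=O_\prec(1/n)$. Hence $\|\Sigma^1\|_F\prec\omega/\sqrt n$.

\emph{The term $Y^2$.} Here $\Sigma^2=\Pi\mathcal K\Pi/m$, where $\mathcal K$ is the matrix of Lemma~\ref{lem:diff} for the block $S_0$. So $\|\Sigma^2\|_F\prec\delta/\sqrt n$.

\emph{The term $Y^3$.} We have $Y_i^3=g(w_i)$, where
\[g=\frac1m\sum_{j\in S_L}\big(\psi(\cdot,U_j)-\psi(\cdot,w_j)\big).\]
This random function is independent of $\F$ and has a rotation invariant law. Since $w_i=OQ_0V_i$, the projection $\Pi$ removes its components of degree $0$ and $1$. By invariance,
\[\E g^{\ge2}(u)g^{\ge2}(u')=\sum_{\ell\ge2}b_\ell P_\ell(\ip u{u'}),\qquad b_\ell\ge0 .\]
Lemma~\ref{lem:diff} for the block $S_L$ gives $\sum b_\ell=\E\|g^{\ge2}\|_2^2\prec\delta/n$. On $S_0$ we have $\ip{w_i}{w_{i'}}\prec\sqrt\delta$ for $i\ne i'$, and $\sum_{i,i'}\ip{w_i}{w_{i'}}^2\le m\|w\|^2\prec n/\delta$. By Lemma~\ref{lem:geg} and \eqref{eq:scales},
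\[\|\Sigma^3\|_F\prec\frac\delta n\Big(m+\sum_{i\ne i'}\big(\ip{w_i}{w_{i'}}^2+2/d\big)^2\Big)^{1/2}\prec\frac\delta{\sqrt n}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:norm} and~\ref{thm:test}]
Part (i) of each theorem follows from Proposition~\ref{prop:lower}. For part (ii) we may assume $a<1$, and we take $\gamma=a/4$.

If $\eps^2>(\log n)/n$, both conclusions follow from \eqref{eq:degree} and Proposition~\ref{prop:wedge}. Suppose that $\eps^2\le(\log n)/n$ and $d>n^{1-a/2}$. Then $n^a\sigma^2\gtrsim n^{a/2-1}$, so the hypothesis of Theorem~\ref{thm:norm}(ii) fails for large $n$. The hypothesis of Theorem~\ref{thm:test}(ii) gives $\eps^2\gtrsim n^{a/2-3/2}\gtrsim n^{a/4}r_n$, so Proposition~\ref{prop:wedge} applies. In the remaining case \eqref{eq:regime} holds, and we use the statistics \eqref{eq:stat}.

We first check that $\Pi$ preserves the signal. Let $\tilde q=q-p\one$, and let $v$ be the matrix with rows $v_i$, $i\in S_0$. The kernel of $\Pi$ is the column space of $N=[d^{-1/2}\one,\ v]$. By (F1), (F2) and $\|v-U\|\prec1$, the smallest singular value of $N$ is at least $c\delta^{-1/2}$ w.o.p. By (F2) and Lemma~\ref{lem:radial},
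\[|N^T\tilde q|\le\Big|\sum_i\tilde q_i\Big|+\Big|\sum_i\tilde q_iU_i\Big|+\|v-U\|\,|\tilde q|\prec\sqrt n\,\eps .\]
Hence
\begin{equation}\label{eq:signal}
|\Pi q-\tilde q|^2\prec n\delta\eps^2 .
\end{equation}

For a positive semidefinite $m\times m$ matrix, $\tr\Sigma\le\sqrt m\,\|\Sigma\|_F$. So Proposition~\ref{prop:cut} gives $\E|\Pi Y(\theta)-\Pi q|^2\prec\omega$ for each cut. Since $\sum c_\theta=1$, Proposition~\ref{prop:chain} gives the same bound for $Y$. With \eqref{eq:signal} and Lemma~\ref{lem:radial},
\[\frac1m\sum_{i\in S_0}\E(\hat\zeta_i-\zeta_i)^2\prec\frac\omega n+\delta\eps^2+\eps^4 .\]
Here $\omega/n\asymp n^{a/4}\sigma^2$, so the left side is $o(\eps^2)$ when $\eps^2\ge n^a\sigma^2$. Placing node $1$ at a uniformly random position of $S_0$ proves Theorem~\ref{thm:norm}(ii).

By Proposition~\ref{prop:chain} for both chains, w.o.p.
\[T=\frac1m\sum_{\theta,\theta'}c_\theta c_{\theta'}\ip{\Pi Y(\theta)}{\Pi Y'(\theta')}+O(n^{-3}),\]
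and $n^{-3}=o(\eps^2)$. For a pair of cuts, choose a zero in each, and condition on the blocks that precede these zeros. The two vectors are then independent, with the moments given by Proposition~\ref{prop:cut}. Under the hypothesis of Theorem~\ref{thm:test}(ii), we have $\omega/\sqrt n\lesssim n^{-3a/4}\,n\eps^2$. So \eqref{eq:quad} yields
\[T=|\Pi q|^2/m+o_\Pb(\eps^2).\]
On the sphere $\Pi q=0$. Under $F_\nu$, \eqref{eq:signal} and Lemma~\ref{lem:radial} give $|\Pi q|^2/(m\kappa^2\eps^2)\to1$ in probability. Thus $T$ measures the radial variance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
For fixed $\nu$ and $p$ we have $\eps^2\sim(\nu+1/2)/d^2$ and $\sigma^2\asymp(d\wedge n)/n^2$. This gives (i) and (ii). For (iii), use $T_0$ if $d\le n^{0.6}$, and otherwise use $T$ with a small $\gamma$ depending only on $a$. This choice does not depend on $\nu$. The chosen statistic, multiplied by $d^2/\kappa^2$, tends in probability to $\nu+1/2$. If $d\ge n^{5/6}\log^3n$, then $\mathrm{TV}(\Pb_\nu,\Pb_{\nu'})\to0$ for all fixed $\nu,\nu'$ by (ii), so there is no consistent estimator.
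\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Proposition~\ref{prop:lower} was proved under \eqref{eq:standing}, which gives the first assertion. If $d\ge np$, then $\sigma^2=1/(np)$ and $r_n\le2\sigma^2/\sqrt n$. So (i) follows from Proposition~\ref{prop:wedge}.

For $\nu=\infty$ we have $\eps^2=1/(2d)$, and hence
\[\frac{r_n}{\eps^2}=\frac{2d}{n^{3/2}p}+\frac{2\sqrt d}{n}.\]
The statements $\TV\to1$ in (ii) and (iii) follow from Proposition~\ref{prop:wedge}. The statements $\TV\to0$ follow from Proposition~\ref{prop:lower}, with $J=np\log^6n$ in (ii) and $J=n$ in (iii).
\end{proof}

\end{document}
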